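# Approximate solutions of continuous quasi-equilibrium problems without acyclicity: the sharp bound from persistent homology

Claude

*Autonomous unpublished manuscript*

**Abstract** We study finite systems of quasi-equilibrium problems on compact convex subsets of locally convex spaces, with continuous costs, continuous convex-valued constraints and an acyclic parameter map. No convexity or acyclicity is required of the costs. To each cost we attach levels $\lambda_0\le\lambda_1\le\cdots$, where $\lambda_0$ is its minimum and $\lambda_{k+1}$ is the level at which the $k$-dimensional holes present at level $\lambda_k$ are filled. For finite-dimensional strategy sets, there is always a feasible point at which the cost of each agent is at most the last such level of the function which that agent faces there. For one agent, this is the least valid bound that is monotone in the persistent Betti numbers. In any dimension, an $\varepsilon$-solution exists if, for each agent and each parameter, the set of $t$-minimizers is acyclic for just one $t\in[0,\varepsilon]$, which may depend arbitrarily on the parameter. This fails for lower semicontinuous costs. Applications are given to vector quasivariational inclusions, minimax inequalities and games with nonlinear aggregates.

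**Keywords** Quasivariational inclusion problem · Set-valued map · Existence theorem · Acyclicity · Persistent homology

## 1 Introduction

A standard way to prove that an equilibrium exists is to freeze the unknown in the data, solve the frozen problem, and apply a fixed point theorem to the solution map. The last step calls for solution sets which are convex or at least acyclic [3,8,13]. Debreu [7] used this scheme for generalized games. Sach and Tuan [15] developed it for the following model, in which $A,B,F,C$ are set-valued maps and $\alpha$ is a relation between subsets of a topological vector space.

Problem $(P_\alpha)$: Find $(z_0,x_0)\in E\times K$ with $z_0\in B(z_0,x_0)$, $x_0\in A(z_0,x_0)$ and
$$\alpha(F(z_0,x_0,x_0,\eta),C(z_0,x_0,x_0,\eta)),\quad\forall\eta\in A(z_0,x_0).$$

The central hypothesis of [15, Theorems 3.1 and 3.2] is that the solution sets of the frozen problems, or suitable subsets of them, are acyclic. Later results such as [4,6] relax continuity or monotonicity, but retain a convexity assumption on level sets.

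Acyclicity of a solution set can be destroyed by an arbitrarily small perturbation of the data. We ask what remains true without it, and how much each failure of acyclicity costs. We answer this question for the following model, to which the main instances of Problem $(P_\alpha)$ with continuous data are reduced in Sect. 4.

Let $E,K_1,\dots,K_N$ be nonempty compact convex subsets of locally convex Hausdorff spaces, and put $W=E\times K_1\times\dots\times K_N$. Let $B:W\to2^E$ be an acyclic map. Let $A_i:W\to2^{K_i}$ be continuous maps with nonempty closed convex values, and let $f_i:W\times K_i\to\mathbb R$ be arbitrary continuous functions. A point $w=(z,x_1,\dots,x_N)$ is *feasible* if $z\in B(w)$ and $x_i\in A_i(w)$ for all $i$. The *regret* of agent $i$ at such a point is
$$r_i(w)=f_i(w,x_i)-\min_{y\in A_i(w)}f_i(w,y).$$

Problem $(P)$: Find a feasible point $w$ with $r_i(w)=0$ for all $i$.

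A feasible point with $r_i(w)\le\varepsilon$ for all $i$ is an *$\varepsilon$-solution*.

For a continuous function $g$ on a compact convex set $D$, write $D_t=\{y\in D:g(y)\le t\}$. With $H^k$ denoting reduced rational Čech cohomology, define
$$\lambda_0(g)=\min g,\qquad \lambda_{k+1}(g)=\min\{t\ge\lambda_k(g): H^k(D_t)\to H^k(D_{\lambda_k(g)})\text{ is zero}\}.\tag{1.1}$$
Thus $\lambda_1$ is the level at which all global minimizers become connected, $\lambda_2$ is the level at which the loops present at level $\lambda_1$ are filled, and so on. In terms of the persistence barcode [2,5], one climbs from the minimum along bars of strictly increasing degrees.

Our main result, Theorem 3.1, bounds the costs at some feasible point in terms of these levels. It has the following consequences.

(i) If the $K_i$ are finite-dimensional, there is a feasible point at which no agent has an acyclic sublevel set below its current cost. This gives a new criterion for exact solutions (Corollary 3.2).

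(ii) In any dimension, an $\varepsilon$-solution exists if, for each $i$ and $w$, the set of $t$-minimizers of $f_i(w,\cdot)$ on $A_i(w)$ is acyclic for some $t\in[0,\varepsilon]$ (Corollary 3.1). For one agent this is an exchange of quantifiers. If there is no $\varepsilon$-solution, the acyclic fixed point theorem gives, for each $t\le\varepsilon$, a parameter at which acyclicity fails. We obtain one parameter at which it fails for all $t\le\varepsilon$.

(iii) If the constraints $A_i$ and the costs depend on $w$ only through $d$ continuous real functions, there is a feasible point at which all but at most $d$ agents have zero regret (Corollary 3.3). For additive aggregates, statements of this kind come from the Shapley–Folkman lemma [14,19]. Here additivity is not needed.

Theorem 3.2 shows that the levels (1.1) are exactly the right quantities. For one agent in dimension $n$, and costs with minimum zero, $\lambda_n$ is the least regret bound that is monotone in the persistent Betti numbers. In particular, the worst regret compatible with bars of length at most $\beta$ is exactly $n\beta$.

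Several ingredients are known. Chain approximations and the trace argument are classical [3]. Increasing sequences of set-valued maps in which each inclusion kills one degree were used by Shchepin and Brodsky [16], and in homological form by Banakh and Cauty [1] and Valov [21], who derived fixed point theorems. A loss linear in the dimension also occurs in the approximate nerve theorem of Govc and Skraba [11]. To our knowledge, the new points are the following: the canonical levels (1.1) are upper semicontinuous in the parameter, which places the entire obstruction in a single frozen problem; the degrees can be shared out among the agents; and the resulting bound is optimal.

Unlike [15], we assume that the underlying sets are compact, that the constraints are convex-valued and that the costs are continuous. Counterexample 3.1 shows that continuity cannot be weakened to lower semicontinuity in (ii).

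## 2 Preliminaries

By a compact convex set we mean a nonempty compact convex subset of a real locally convex Hausdorff space. A set-valued map is *closed* if its graph is closed, and *continuous* if it is upper semicontinuous (usc) and lower semicontinuous. A closed map into a compact Hausdorff space is usc.

All coefficients are rational. We write $H^k$ for reduced Čech cohomology and $H_k$ for reduced singular homology. A compact space is *acyclic* if it is nonempty and all its groups $H^k$ vanish. By duality, this agrees with the definition through Čech homology. An *acyclic map* is a closed map with acyclic values.

We use standard facts of algebraic topology [18]. In particular, Čech cohomology is homotopy invariant, agrees with singular cohomology on finite polyhedra, and is continuous: the cohomology of a directed intersection of nonempty compact sets is the direct limit of their cohomologies. Also, $H^k(S)=0$ for nonempty compact $S\subset\mathbb R^n$ and $k\ge n$.

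The letter $U$ denotes an open convex symmetric neighbourhood of zero. Suppose that $S$ is compact, $D$ is convex and $S\subset D+U$. A partition of unity then gives a continuous map $u$ from $S$ into a polytope contained in $D$, with $u(y)-y\in U$ for all $y$. We call $u$ a *$U$-projection*.

**Proposition 2.1** *Let $S\subset S'$ be nonempty compact subsets of a compact convex set $D$ such that $H^k(S')\to H^k(S)$ is zero. Let $V\supset S'$ be open in $D$. Then $S$ has a compact neighbourhood $M\subset V$ in $D$ such that*

*(i) $H_k(M)\to H_k(V)$ is zero;*

*(ii) $H^k(L)\to H^k(M)$ is zero for every compact $L$ with $V\subset L\subset D$.*

*Proof* Choose $U$ with $D\cap(S'+3U)\subset V$, and a $U$-projection $u$ of $D$ into a polytope $\Pi\subset D$. The set $M'=D\cap(S'+\operatorname{cl}U)$ is a compact neighbourhood of $S'$, and $[y,u(y)]\subset V$ for $y\in M'$. By subdividing $\Pi$ finely, we find a finite polyhedron $P$ with $u(M')\subset P\subset V$.

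The map $H^k(P)\to H^k(S)$ induced by $u$ factors through $H^k(S')\to H^k(S)$, so it is zero. Since $H^k(P)$ is finite-dimensional, continuity gives a compact neighbourhood $M\subset M'$ of $S$ such that $u^*:H^k(P)\to H^k(M)$ is zero. The inclusion $M\subset V$ is homotopic along segments to $u:M\to P$ followed by $P\subset V$. This proves (ii).

Every class in $H_k(M)$ comes from a class in $H_k(P')$ under a continuous map $v:P'\to M$, where $P'$ is a finite polyhedron. The map $uv:P'\to P$ is zero on $H^k$, and hence on $H_k$. This proves (i). □

Let $g$ be continuous on a compact convex set $D$. The minimum in (1.1) exists. Indeed, the admissible $t$ form a half-line, which is nonempty because $D$ is acyclic. It is closed because each class in $H^k(D_t)$ extends to some $D_{t'}$ with $t'>t$.

We compare the levels $\lambda_k(g)$ with two simpler quantities. Let $\mu(g)$ be the outer Lebesgue measure of
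$$\{t\ge\min g: D_t\text{ is not acyclic}\}.$$
Let $\beta_k(g)$ be the infimum of all $\beta\ge0$ such that $H^k(D_{t+\beta})\to H^k(D_t)$ is zero for every $t\ge\min g$. In barcode language, $\beta_k(g)$ is the length of the longest finite bar of degree $k$, also called the boundary depth [20].

**Proposition 2.2**

*(i) If $D_t$ is acyclic, then $\lambda_k(g)\le t$ for all $k$.*

*(ii) $\lambda_k(g)-\lambda_0(g)\le\mu(g)$ for all $k$.*

*(iii) $\lambda_{k+1}(g)-\lambda_k(g)\le\beta_k(g)$ for all $k$.*

*(iv) If $\dim D\le n$, then $\lambda_k(g)=\lambda_n(g)$ for all $k\ge n$.*

*Proof* In (i), $\lambda_0\le t$ because $D_t\ne\emptyset$. If $\lambda_k\le t$, then $H^k(D_t)=0$ gives $\lambda_{k+1}\le t$. By (i), no $D_t$ with $\lambda_0\le t<\lambda_k$ is acyclic, which proves (ii). Claim (iii) follows from the definitions, and (iv) from the vanishing of $H^k(D_t)$ for $k\ge n$. □

The next proposition is where we use the continuity of the costs and the convexity of the constraints.

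**Proposition 2.3** *Let $W$ be a compact Hausdorff space and $K$ a compact convex set. Let $A:W\to2^K$ be continuous with nonempty closed convex values, and let $f:W\times K\to\mathbb R$ be continuous. Then, for each $k$, the function*
$$\lambda_k(w):=\lambda_k\big(f(w,\cdot)|_{A(w)}\big)$$
*is usc on $W$.*

*Proof* Put $L(w,t)=\{y\in A(w):f(w,y)\le t\}$. The function $\lambda_0$ is continuous by Berge's theorem. Assume that $\lambda_k$ is usc, and fix $w$ and $t>\lambda_{k+1}(w)$.

Apply Proposition 2.1(ii) in $D=A(w)$, with
$$S=L(w,\lambda_k(w)),\quad S'=L(w,\lambda_{k+1}(w)),\quad V=\{y\in A(w):f(w,y)<t\}.$$
By compactness, the resulting neighbourhood $M$ contains $L(w,s)$ for some $s$ with $\lambda_k(w)<s<t$. Therefore
$$H^k(L(w,t))\to H^k(L(w,s))\quad\text{is zero}.\tag{2.1}$$

Take $\delta>0$ with $\lambda_k(w)+2\delta<s$. Since $K$ is compact, there are $U$ and a neighbourhood $O$ of $w$ such that
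$$|f(w',y')-f(w'',y)|<\delta\quad\text{for }w',w''\in O,\ y,y'\in K,\ y'-y\in2U.$$
Shrink $O$ so that, for all $w'\in O$,
$$A(w')\subset A(w)+U,\qquad A(w)\subset A(w')+U,\qquad\lambda_k(w')<\lambda_k(w)+\delta.$$
For $w'\in O$, choose $U$-projections $u:A(w')\to A(w)$ and $v:A(w)\to A(w')$. They give maps
$$L(w',\lambda_k(w'))\xrightarrow{\,u\,}L(w,s)\subset L(w,t)\xrightarrow{\,v\,}L(w',t+\delta).$$
For $y$ in the first set, the segment $[y,vu(y)]$ lies in $A(w')\cap(y+2U)$, and hence in the last set. So the composite is homotopic to the inclusion. By (2.1), this inclusion induces zero on $H^k$. Thus $\lambda_{k+1}(w')\le t+\delta$ for $w'\in O$. Since $t+\delta$ can be taken arbitrarily close to $\lambda_{k+1}(w)$, the proof is complete. □

Our examples rest on an elementary observation.

**Proposition 2.4** *For $j=1,\dots,n$, let $G_j\subset[-h,h]$ be a union of zero, one or two disjoint closed intervals, possibly degenerate. Assume that*
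$$G=\{y\in[-h,h]^n: y_j\in G_j\text{ for some }j\}$$
*is nonempty. If some $G_j$ is a single interval, then $G$ is contractible. Otherwise $G$ is homotopy equivalent to the sphere of dimension $m-1$, where $m$ is the number of nonempty $G_j$.*

*Proof* The set $G$ is a union of convex slabs, one for each interval. A family of slabs has a common point exactly when it contains at most one slab for each $j$. The nerve is therefore a join of sets of zero, one or two points. It is a cone in the first case and an $(m-1)$-sphere in the second. Apply the nerve theorem. □

## 3 Main result

Throughout this section the data of Problem $(P)$ are as in the Introduction. We denote by $g_{i,w}$ the restriction of $f_i(w,\cdot)$ to $A_i(w)$, and put $\lambda_k^i(w)=\lambda_k(g_{i,w})$. By a *one-agent problem on $K$* we mean the case where $N=1$, $E$ is a point and $A_1\equiv K_1=K$. Such a problem is given by a function $f$ on $K\times K$.

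The arguments of [15] use only the closedness of the graph of the solution map. We first show that closed graphs are not enough for assertion (ii) of the Introduction.

**Counterexample 3.1** Let $n\ge2$ and $K=[-1,1]^n$. For $s=\pm1$, call the facet $\{y:y_j=s\}$ *available at $\xi$* if $\xi_1=\dots=\xi_{j-1}=0$ and $s\xi_j\le0$. Give this facet the level $0$ if $s=1$, and the level $(j-1)/n$ if $s=-1$. Let $f(\xi,y)$ be the least level of an available facet containing $y$, and let $f(\xi,y)=1$ if there is none.

Availability is a closed condition, so $f$ is lower semicontinuous on $K\times K$. A facet with $j=1$ is always available, and $\xi$ lies in no available facet. Hence $\min f(\xi,\cdot)=0$ and $f(\xi,\xi)=1$, so the regret is $1$ everywhere.

Let $k$ be the number of leading zero coordinates of $\xi$. The available facets are the pairs with $j\le k$ and, if $k<n$, one facet with $j=k+1$. By Proposition 2.4, the sublevel set at $t\ge0$ is contractible unless $(k-1)/n\le t<k/n$. Thus $\mu(f(\xi,\cdot))\le1/n$, and one of the levels $0$ and $1/n$ always gives an acyclic set.

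We now prepare the proof of the main theorem. An *acyclic filtration* from a compact Hausdorff space $\Omega$ to a compact convex set $K$ is a sequence of closed maps $\Phi^0\subset\Phi^1\subset\cdots$ from $\Omega$ to $2^K$, with nonempty values, such that
$$H^k(\Phi^{k+1}(\omega))\to H^k(\Phi^k(\omega))\quad\text{is zero for all }k\ge0,\ \omega\in\Omega.$$

We write $\mathcal S(K)$ for the singular chain complex of $K$, and $|c|$ for the union of the images of the simplices occurring in a chain $c$. A *grid complex* is a nonempty finite subcomplex $Q$ of the cubical decomposition of $\mathbb R^m$ with vertex set $\ell\mathbb Z^m$, where $\ell>0$. Its cellular chain complex is $\mathcal C(Q)$. Cells are closed, and the *carrier* of a point is the smallest cell containing it. All chain maps below preserve the augmentation. We use the maximum norm on $\mathbb R^m$, and write $s^+$ for the closed $\ell$-neighbourhood of a cell $s$.

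**Lemma 3.1** *Let $\Omega\subset\mathbb R^m$ be nonempty and compact, and let $(\Phi^k)$ be an acyclic filtration from $\Omega$ to $K$. For $0\le k\le m$, let $O^k$ be an open neighbourhood of the graph of $\Phi^k$ in $\mathbb R^m\times K$. Let $Q$ consist of the grid cubes meeting $\Omega$ and their faces. If $\ell$ is small enough, there is a chain map $\varphi:\mathcal C(Q)\to\mathcal S(K)$ with*
$$s^+\times|\varphi(s)|\subset O^{\dim s}\quad\text{for every cell }s\text{ of }Q.\tag{3.1}$$

*Proof* We first shrink $O^{m-1},\dots,O^0$, in this order. Suppose that $O^{k+1}$ has been fixed. For $p\in\Omega$, the tube lemma, Proposition 2.1(i) and the upper semicontinuity of $\Phi^k$ give open sets $V_p'\subset V_p$ in $K$ and a closed ball $N_p$ centred at $p$, of positive radius, such that
$$N_p\times V_p\subset O^{k+1},\qquad\Phi^k(N_p\cap\Omega)\subset V_p',\qquad H_k(V_p')\to H_k(V_p)\text{ is zero}.$$
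Select finitely many of these balls whose interiors cover $\Omega$, and remove the corresponding closed sets $N_p\times(K\setminus V_p')$ from $O^k$. What remains is an open neighbourhood of the graph of $\Phi^k$.

Every set of sufficiently small diameter which meets $\Omega$ lies in a selected ball. Each $s^+$ meets $\Omega$ and has diameter at most $3\ell$. So, for small $\ell$, each $s^+$ lies in a selected ball at every stage $k$. By a similar covering argument using $\Phi^0(p)\neq\emptyset$, we may also assume that for each vertex $s$ there is $y\in K$ with $s^+\times\{y\}\subset O^0$. Take this $y$ as $\varphi(s)$.

Suppose that $\varphi$ is defined on cells of dimension at most $k$, and let $\dim s=k+1$. Choose a ball $N_p\supset s^+$ selected at stage $k$. Each $k$-face $s'$ of $s$ satisfies $(s')^+\subset N_p$. By (3.1) and the shrinking of $O^k$, we have $|\varphi(s')|\subset V_p'$. Hence $\varphi(\partial s)$ is a reduced cycle in $V_p'$, and it bounds a chain in $V_p$. Take this chain as $\varphi(s)$. It satisfies (3.1). □

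**Lemma 3.2** *Let $X$ be a compact convex set, $Q$ a grid complex, $\nu:X\to Q$ a continuous map, and $\varphi:\mathcal C(Q)\to\mathcal S(X)$ a chain map. Then there are a cell $s$ and a point $x\in|\varphi(s)|$ such that $s$ is a face, possibly improper, of the carrier of $\nu(x)$.*

*Proof* Let $\mathcal S'\subset\mathcal S(X)$ be generated by the singular simplices which $\nu$ maps into the open star of some vertex of $Q$. By the theorem on small simplices, $\mathcal S'$ has the homology of a point. Barycentric subdivision does not enlarge supports, so we may assume that $\varphi$ takes values in $\mathcal S'$.

For a generator $\tau$ of $\mathcal S'$, let $\Gamma(\tau)$ be the union of the carriers of the points of $\nu(|\tau|)$. These cells have a common vertex, so $\Gamma(\tau)$ is a contractible subcomplex. Also, $\Gamma(\tau')\subset\Gamma(\tau)$ when $\tau'$ is a face of $\tau$. Induction on dimension therefore gives a chain map $\pi:\mathcal S'\to\mathcal C(Q)$ with $\pi(\tau)\in\mathcal C(\Gamma(\tau))$.

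The map $\pi\varphi$ factors through $\mathcal S'$ and preserves the augmentation, so its Lefschetz number is $1$. By the Hopf trace formula, some cell $s$ occurs in $\pi\varphi(s)$. Then $s$ is a cell of $\Gamma(\tau)$ for some $\tau$ occurring in $\varphi(s)$, which is the assertion. □

For $\sigma=(\sigma_1,\dots,\sigma_d)$ and $J\subset\{1,\dots,d\}$, we write $\sigma_J=(\sigma_j)_{j\in J}$.

**Lemma 3.3** *Let $X=K_1\times\dots\times K_N$ be a product of compact convex sets, let $\sigma:X\to\mathbb R^d$ be continuous, and let $I_0\subset\{1,\dots,N\}$. For each $i$, let $(\Phi_i^k)$ be an acyclic filtration from $X$ to $K_i$. Assume that*

*(i) for $i\in I_0$, there is $J_i\subset\{1,\dots,d\}$ such that all the sets $\Phi_i^k(x)$ are determined by $\sigma_{J_i}(x)$;*

*(ii) for $i\notin I_0$, there is a closed map $\Psi_i:X\to2^{K_i}$ containing every $\Phi_i^k$.*

*Then there are $x\in X$ and pairwise disjoint sets $R_i\subset J_i$, $i\in I_0$, such that*
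$$x_i\in\Phi_i^{\#R_i}(x)\quad(i\in I_0),\qquad x_i\in\Psi_i(x)\quad(i\notin I_0).$$

*Proof* Assume first that $I_0=\{1,\dots,N\}$. Regard $(\Phi_i^k)$ as an acyclic filtration on the compact set $\sigma_{J_i}(X)$. Its graphs are closed, being continuous images of compact sets. Choose open neighbourhoods $O_i^k$ of these graphs, for $0\le k\le\#J_i$. Lemma 3.1, with a common small $\ell$, gives grid complexes $Q_i$ and chain maps $\varphi_i$.

Put $Q=\prod_iQ_i$. The cross product of the $\varphi_i$ is a chain map
$$\varphi:\mathcal C(Q)=\bigotimes_i\mathcal C(Q_i)\to\mathcal S(X),\qquad|\varphi(s_1\times\dots\times s_N)|\subset\prod_i|\varphi_i(s_i)|.$$

We let the agents cross each grid interval one after another. Define a continuous function $\rho_i:\mathbb R\to\mathbb R$ with $\rho_i(t+\ell)=\rho_i(t)+\ell$ as follows: it equals $0$ on $[0,(i-1)\ell/N]$, equals $\ell$ on $[i\ell/N,\ell]$, and is affine in between. Each $\rho_i$ maps every grid interval into itself, and
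$$\text{for each }t,\text{ at most one }i\text{ satisfies }\rho_i(t)\notin\ell\mathbb Z.\tag{3.2}$$
Put $\nu_i(x)=(\rho_i(\sigma_j(x)))_{j\in J_i}$. This point lies in every grid cube containing $\sigma_{J_i}(x)$. Hence $\nu=(\nu_i)$ maps $X$ into $Q$.

Let $s=\prod_i s_i$ and $x$ be given by Lemma 3.2, and let $R_i\subset J_i$ be the set of coordinate directions of the cell $s_i$. Since $s_i$ is a face of the carrier of $\nu_i(x)$, we have $\rho_i(\sigma_j(x))\notin\ell\mathbb Z$ for $j\in R_i$. By (3.2), the sets $R_i$ are pairwise disjoint. Moreover, $\sigma_{J_i}(x)\in s_i^+$ and $x_i\in|\varphi_i(s_i)|$. So (3.1) gives
$$(\sigma_{J_i}(x),x_i)\in O_i^{\#R_i}\quad\text{for all }i.$$

Now let the neighbourhoods $O_i^k$ shrink to the graphs. There are only finitely many families $(R_i)$. Along a subnet, this family is constant and the points $x$ converge. The limit has the required property.

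In the general case, let $u_U:X\to X$ be a $U$-projection. For $i\notin I_0$, replace $\Phi_i^k$ by $\Phi_i^k\circ u_U$. These maps are determined by the finitely many affine coordinates of $u_U(x)$, which we append to $\sigma$. The first case gives a point $x^U$ and disjoint sets $R_i^U\subset J_i$, $i\in I_0$, with
$$x_i^U\in\Phi_i^{\#R_i^U}(x^U)\quad(i\in I_0),\qquad x_i^U\in\Psi_i(u_U(x^U))\quad(i\notin I_0).$$
Let $U$ shrink to zero, and pass to a subnet on which $(R_i^U)_{i\in I_0}$ is constant and $x^U\to x$. Then $u_U(x^U)\to x$ as well. The closedness of the graphs completes the proof. □

We can now state and prove our main result.

**Theorem 3.1** *Let $E,K_1,\dots,K_N$ be compact convex sets and $B$ an acyclic map. Let the maps $A_i$ be continuous with nonempty closed convex values, and let the functions $f_i$ be continuous.*

*(a) Let $t_i:W\to\mathbb R$ be usc functions with $\lambda_k^i\le t_i$ for all $k$ and $i$. Then there is a feasible point $w$ with*
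$$f_i(w,x_i)\le t_i(w)\quad\text{for all }i.$$
*If $\dim K_i=n_i<\infty$, one may take $t_i=\lambda^i_{n_i}$.*

*(b) Let $\sigma:W\to\mathbb R^d$ be continuous. Assume that $A_i(w)$ and $f_i(w,\cdot)$ are determined by $\sigma_{J_i}(w)$, where $J_i\subset\{1,\dots,d\}$. Then there are a feasible point $w$ and pairwise disjoint sets $R_i\subset J_i$ with*
$$f_i(w,x_i)\le\lambda^i_{\#R_i}(w)\quad\text{for all }i.$$

*Proof* Put
$$\Phi_i^k(w)=\{y\in A_i(w):f_i(w,y)\le\lambda_k^i(w)\}.$$
These maps are closed by Proposition 2.3. By (1.1), they form an acyclic filtration for each $i$. Treat $E$ as one more factor, with the constant filtration $B\subset B\subset\cdots$ and the containing map $B$.

For (a), apply Lemma 3.3 with $I_0=\emptyset$ and $\Psi_i(w)=\{y\in A_i(w):f_i(w,y)\le t_i(w)\}$. The last sentence of (a) follows from Propositions 2.2(iv) and 2.3. For (b), apply Lemma 3.3 with $I_0$ consisting of all factors other than $E$. □

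**Corollary 3.1** *Let $\varepsilon_i\ge0$. Assume that, for each $i$ and $w$, at least one of the following conditions holds:*

*(i) the set $\{y\in A_i(w):g_{i,w}(y)\le\min g_{i,w}+t\}$ is acyclic for some $t\in[0,\varepsilon_i]$;*

*(ii) $\mu(g_{i,w})\le\varepsilon_i$.*

*Then there is a feasible point $w$ with $r_i(w)\le\varepsilon_i$ for all $i$.*

*Proof* By Proposition 2.2(i) and (ii), Theorem 3.1(a) applies with $t_i=\lambda_0^i+\varepsilon_i$. □

**Corollary 3.2** *Let $\dim K_i=n_i<\infty$ for all $i$. Then there is a feasible point $w$ such that, for every $i$, each acyclic sublevel set of $g_{i,w}$ contains $x_i$, and*
$$r_i(w)\le\min\Big\{\mu(g_{i,w}),\ \sum_{k<n_i}\beta_k(g_{i,w})\Big\}.\tag{3.3}$$
*In particular, Problem $(P)$ has a solution if, at each feasible point $w$ which is not a solution, some $g_{i,w}$ has an acyclic sublevel set that does not contain $x_i$.*

*Proof* Use Theorem 3.1(a) with $t_i=\lambda_{n_i}^i$, and then Proposition 2.2. □

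**Corollary 3.3** *In the setting of Theorem 3.1(b), there is a feasible point $w$ at which at most $d$ agents have positive regret and*
$$\sum_ir_i(w)\le d\,\sup_{i,k}\beta_k(g_{i,w}).$$

*Proof* At the point given by Theorem 3.1(b), we have $r_i(w)\le\sum_{k<\#R_i}\beta_k(g_{i,w})$ and $\sum_i\#R_i\le d$. □

**Corollary 3.4** *Let $\dim K_i\le n$ for all $i$. Assume that each $g_{i,w}$ is uniformly within $\delta$ of a continuous function on $A_i(w)$ whose nonempty sublevel sets are acyclic. No regularity of these functions in $w$ is required. Then Problem $(P)$ has a $2n\delta$-solution.*

*Proof* For $t\ge\min g_{i,w}$, an acyclic set lies between the sublevel sets of $g_{i,w}$ at $t$ and at $t+2\delta$. So $\beta_k(g_{i,w})\le2\delta$, and (3.3) applies. □

The remainder of this section concerns the optimality of these bounds.

**Example 3.1** Let $0=t_0\le t_1\le\dots\le t_n=h$, with $h>0$. Consider the one-agent problem on $K=[-h,h]^n$ with the continuous cost
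$$f(\xi,y)=\max\Big\{0,\ \min_{1\le j\le n}\big(h+t_{j-1}-|y_j-\xi_j|\big)\Big\}.$$
Then $\min f(\xi,\cdot)=0$ and $\max f(\xi,\cdot)=f(\xi,\xi)=h$. The regret is $h$ everywhere.

For $0\le t<h$, the sublevel set $D_t$ of $f(\xi,\cdot)$ has the form considered in Proposition 2.4, with
$$G_j=\{a\in[-h,h]:|a-\xi_j|\ge h+t_{j-1}-t\}.$$
The set $G_j$ has two components exactly when $t\ge t_{j-1}+|\xi_j|$. It is empty exactly when $t<t_{j-1}-|\xi_j|$. Hence $D_t$ is contractible unless, for some $k\in\{0,\dots,n-1\}$,
$$t\ge t_{j-1}+|\xi_j|\quad(j\le k+1),\qquad t<t_{j-1}-|\xi_j|\quad(j>k+1).\tag{3.4}$$
In that case $D_t$ is homotopy equivalent to a $k$-sphere. Consequently, for all $\xi$ and all $t\ge0$,
$$\dim H^k(D_t)\le1,\qquad H^k(D_t)\ne0\ \Longrightarrow\ k<n\text{ and }t_k\le t<t_{k+1}.\tag{3.5}$$
It follows that $\mu(f(\xi,\cdot))\le h$ and $\beta_k(f(\xi,\cdot))\le t_{k+1}-t_k$ for $k<n$. So both bounds in (3.3) are attained, for any prescribed bounds on $\beta_0,\dots,\beta_{n-1}$.

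Now take $t_k=2k\delta$, so that $h=2n\delta$. Given $\xi$, choose $\xi'\in K$ with $|\xi_j'-\xi_j|\le\delta\le|\xi_j'|$ for all $j$. At $\xi'$, condition (3.4) forces $k=n-1$ and $t\ge h-\delta$. Therefore all nonempty sublevel sets of $\min\{f(\xi',\cdot),h-\delta\}$ are contractible. This function is within $\delta$ of $f(\xi,\cdot)$. Thus the constant $2n$ in Corollary 3.4 is exact.

For a continuous function $g$ with minimum $0$ on a compact convex set, the *persistent Betti number* $b_k^{s,t}(g)$ is the rank of $H^k(D_t)\to H^k(D_s)$, where $0\le s\le t$. Let $\Lambda$ assign a number in $[0,\infty]$ to each such function. We call $\Lambda$ a *monotone regret bound in dimension $n$* if it has the following two properties.

1. $\Lambda(g')\le\Lambda(g)$ whenever $b_k^{s,t}(g')\le b_k^{s,t}(g)$ for all $k,s,t$.
2. Every one-agent problem on an $n$-cube, with continuous cost $f$ and $\min f(\xi,\cdot)\equiv0$, has a point $\xi$ with $f(\xi,\xi)\le\Lambda(f(\xi,\cdot))$.

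**Theorem 3.2** *For every $n\ge1$, $\lambda_n$ is the least monotone regret bound in dimension $n$.*

*Proof* Property 2 holds for $\lambda_n$ by Theorem 3.1(a). For property 1, assume inductively that $s:=\lambda_k(g')\le\lambda_k(g)$, and put $t=\lambda_{k+1}(g)$. Then $b_k^{s,t}(g)=0$. Hence $b_k^{s,t}(g')=0$, and so $\lambda_{k+1}(g')\le t$.

Let $\Lambda$ be any monotone regret bound in dimension $n$, and let $\lambda_n(g)>0$. Take $f$ from Example 3.1 with $t_k=\lambda_k(g)$. By (3.5), $b_k^{s,t}(f(\xi,\cdot))$ is at most $1$, and it vanishes unless $k<n$ and $t_k\le s\le t<t_{k+1}$.

For such $k,s,t$, definition (1.1) gives $b_k^{t_k,t}(g)\ge1$. The corresponding map factors through level $s$, so $b_k^{s,t}(g)\ge1$. Thus $\Lambda(f(\xi,\cdot))\le\Lambda(g)$ for every $\xi$. Since $f(\xi,\xi)=\lambda_n(g)$ for every $\xi$, property 2 yields $\lambda_n(g)\le\Lambda(g)$. □

**Remark 3.1** Every allocation $(R_i)$ in Theorem 3.1(b) can be needed. Give each agent with $R_i\ne\emptyset$ a copy of Example 3.1 in dimension $\#R_i$, with strictly increasing levels, and let the functions $\sigma_j$, $j\in R_i$, be its coordinates. By (3.5), $\lambda_k^i\le t_k$ for $k\le\#R_i$. The cost of this agent is everywhere equal to $t_{\#R_i}$, so no smaller index can be used for it.

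## 4 Some special cases

We first return to Problem $(P_\alpha)$, with maps $C$ of the forms (3.13) and (3.14) of [15]. Let $E$ and $K$ be compact convex sets, and put $W=E\times K$. Let $B:W\to2^E$ be acyclic, and let $A:W\to2^K$ be continuous with nonempty closed convex values.

Let $Y$ be a topological vector space, and let $F:W\times K\times K\to2^Y$ and $H:W\times K\to2^Y$ be continuous with nonempty compact values. Let the values of $C':W\times K\to2^Y$ be closed convex cones different from $Y$, whose interiors contain a common vector $e$. Assume that $C'$ has closed graph and that $\operatorname{int}C'$ has open graph.

For $t\ge0$, we relax the four relations of [15] as follows, with $F$ evaluated at $(w,x,\eta)$ and $H,C'$ at $(w,x)$:
$$\begin{aligned}
\alpha_1:&\quad F-te\not\subset H+\operatorname{int}C', &\qquad\alpha_2:&\quad F+te\subset H+C',\\
\alpha_3:&\quad (F+te)\cap(H+C')\ne\emptyset, &\qquad\alpha_4:&\quad (F-te)\cap(H+\operatorname{int}C')=\emptyset.
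\end{aligned}$$
Fix one of them and call it $\alpha$. Let $T_\alpha^t(w)$ be the set of $x\in A(w)$ for which the relaxed relation holds for all $\eta\in A(w)$. A *$t$-solution* of Problem $(P_\alpha)$ is a point $w=(z,x)$ with $z\in B(w)$ and $x\in T_\alpha^t(w)$. For $t=0$ this is a solution.

**Theorem 4.1** *Under the above assumptions, the following statements hold.*

*(i) If for each $w$ the set $T_\alpha^t(w)$ is acyclic for some $t\in[0,\varepsilon]$, then Problem $(P_\alpha)$ has an $\varepsilon$-solution.*

*(ii) Let $\dim K=n<\infty$ and $\varepsilon_0,\dots,\varepsilon_{n-1}\ge0$. Assume that $T_\alpha^0(w)\ne\emptyset$ and that $H^k(T_\alpha^{t+\varepsilon_k}(w))\to H^k(T_\alpha^t(w))$ is zero for all $w$, $t\ge0$ and $k<n$. Then Problem $(P_\alpha)$ has an $(\varepsilon_0+\dots+\varepsilon_{n-1})$-solution.*

*(iii) Let $\dim K<\infty$. Assume that, at each feasible $w=(z,x)$ which is not a solution, some set $T_\alpha^t(w)$ is acyclic and does not contain $x$. Then Problem $(P_\alpha)$ has a solution.*

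*Proof* We use the scalarizing function of Gerth and Weidner [10],
$$\theta(w,x,y)=\min\{t\in\mathbb R:y+te\in C'(w,x)\}.$$
It is finite because $e\in\operatorname{int}C'$ and $C'\ne Y$. The inequalities $\theta\le t$ and $\theta<t$ mean that $y+te\in C'$ and $y+te\in\operatorname{int}C'$, respectively. Hence the assumptions on the graphs make $\theta$ continuous. By Berge's theorem, so is
$$\psi(w,x,y)=\min_{v\in H(w,x)}\theta(w,x,y-v).$$

Let $\psi^+(w,x,\eta)$ and $\psi^-(w,x,\eta)$ be the maximum and the minimum of $\psi(w,x,\cdot)$ on $F(w,x,\eta)$. The four relaxed relations say that $\chi\le t$, where $\chi$ is $-\psi^+$, $\psi^+$, $\psi^-$ and $-\psi^-$, respectively. Again by Berge's theorem, the function
$$f(w,x)=\max\Big\{0,\ \max_{\eta\in A(w)}\chi(w,x,\eta)\Big\}$$
is continuous. For $t\ge0$, its sublevel set in $A(w)$ is $T_\alpha^t(w)$.

Claim (i) now follows from Proposition 2.2(i) and Theorem 3.1(a), with $N=1$ and $t_1\equiv\varepsilon$. Claims (ii) and (iii) follow from Corollary 3.2. □

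**Remark 4.1** For the present data, Theorem 3.2 of [15] is the case $\varepsilon=0$ of (i). If $H=\{0\}$ and $F(w,x,\eta)=\{p(w,x)-p(w,\eta)\}$ for a continuous map $p$, then $T_{\alpha_1}^t(w)$ consists of the weakly $te$-efficient points of $p(w,\cdot)$. This gives approximate counterparts of [15, Corollary 3.3].

**Remark 4.2** Claim (ii) holds for any increasing family of closed maps $T^t:W\to2^K$ satisfying its hypotheses. To see this, apply Lemma 3.3 with $\Phi^k=T^{\varepsilon_0+\dots+\varepsilon_{k-1}}$ for $k\le n$ and $\Phi^k=\Phi^n$ for $k>n$. On compact sets it therefore also covers semicontinuous data and nonconvex constraints of the kind allowed in [15].

Claim (i) does not extend in this way. Take $\alpha=\alpha_2$, $Y=\mathbb R$, $e=1$, $F\equiv\{0\}$ and the closed map $C(\xi,x)=[f(\xi,x),\infty)$, with $f$ from Counterexample 3.1.

The next theorem applies to every continuous function. For continuous functions satisfying the quasiconvexity and quasiconcavity hypotheses of Fan [9] and Sion [17], the terms involving $\mu$ vanish.

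**Theorem 4.2** *Let $K$ and $K'$ be compact convex sets of arbitrary dimension.*

*(i) If $\phi:K\times K\to\mathbb R$ is continuous, then*
$$\max_x\min_y\phi(x,y)\ \ge\ \min_x\phi(x,x)-\sup_x\mu(\phi(x,\cdot)).$$

*(ii) If $\phi:K\times K'\to\mathbb R$ is continuous, then*
$$\min_x\max_y\phi(x,y)-\max_y\min_x\phi(x,y)\ \le\ \sup_y\mu(\phi(\cdot,y))+\sup_x\mu(-\phi(x,\cdot)).$$

*In both statements equality can occur with a nonzero error term.*

*Proof* Claim (i) is Corollary 3.1 for the one-agent problem with cost $\phi$.

For (ii), denote the two suprema by $\varepsilon_1$ and $\varepsilon_2$. Apply Corollary 3.1 to two agents with costs $\phi(\cdot,y)$ and $-\phi(x,\cdot)$. We obtain $(x_0,y_0)$ with
$$\max_y\phi(x_0,y)-\varepsilon_2\le\phi(x_0,y_0)\le\min_x\phi(x,y_0)+\varepsilon_1,$$
which proves (ii).

Example 3.1 gives equality in (i). For (ii), take $\phi(x,y)=|x-y|$ on $[0,1]^2$. The left side is $1/2$, while $\varepsilon_1=0$ and $\varepsilon_2=1/2$. □

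Our last application has no topological hypothesis.

**Theorem 4.3** *Consider a game with finitely many players and finite action sets. Let $\sigma$ be any map from action profiles to a $d$-dimensional normed space, such that a change of one action changes $\sigma$ by at most $\gamma$. Assume that the cost of player $i$ at the profile $a$ is $u_i(a_i,\sigma(a))$, where each $u_i(a_i,\cdot)$ is $1$-Lipschitz on that space. Then there is a pure profile at which no player can gain more than $(2d+1)\gamma$ by deviating.*

*Proof* Let $K_i$ be the simplex of mixed actions of player $i$, extend $\sigma$ multilinearly, and put
$$f_i(x,y)=\sum_by_b\,u_i(b,\sigma(x))+1-\sum_by_b^2.$$
The minimizers of $f_i(x,\cdot)$ are the pure actions which minimize $u_i(\cdot,\sigma(x))$. By Corollary 3.3, there is $x$ at which all but at most $d$ players use such actions.

Give the remaining players such actions too, and call the resulting profile $a$. The point $\sigma(x)$ is an average of values $\sigma(a')$, where $a'$ differs from $a$ in at most $d$ places. Hence $\|\sigma(a)-\sigma(x)\|\le d\gamma$. For every player $i$ and action $b$,
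$$u_i(a_i,\sigma(a))\le u_i(b,\sigma(x))+d\gamma\le u_i(b,\sigma(b,a_{-i}))+(2d+1)\gamma.\qquad\square$$

**Remark 4.3** The bound in Theorem 4.3 does not depend on the number of players or actions. Results of this type are known for additive aggregates [14] and for a single nonlinear aggregate [12].
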